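# How Far Do the Multipliers of a Stochastic Linear Program Move When Scenarios Are Added?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much of the dual solution of a two-stage stochastic linear program changes when one more scenario is sampled. Assuming complete recourse, a bounded first-stage set, and bounded costs and technology matrices, we bound the expected total displacement of the old multipliers, averaged over sample sizes from $N$ to $2N$. If only the right-hand side is random, with independent log-concave components, the bound depends neither on $N$ nor on the technology matrix. If the right-hand side merely has bounded conditional densities, the bound is $O(N^{1/4})$. Examples that depend on $N$ show that this order is attained, and that without a density the order can be $N$.

## 1. Introduction

Consider the two-stage stochastic linear program

$$\min_{x\in X}\ z(x)=c^Tx+E\,Q(x,\xi), \tag{1.1}$$

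where $X\subset R^{n_0}$ is a polytope, $\xi=(q,T,h)$ is random with $h\in R^{m_1}$, and

$$Q(x,\xi)=\min\{q^Ty \mid Wy=h-Tx,\ y\in R^{n_1}_+\}. \tag{1.2}$$

Independent samples $\xi^k=(q^k,T^k,h^k)$ give the approximation

$$\min_{x\in X}\ c^Tx+\frac1N\sum_{k=1}^N Q(x,\xi^k). \tag{1.3}$$

The dual of (1.3) is block angular, with one multiplier vector $\pi^k$ for each scenario.

Birge and Qi [3] adapted Karmarkar's algorithm [12] to this structure and considered what happens when $\ell$ scenarios are added. For fixed $T$ and $q$, they restart the dual by giving every scenario, old or new, the average of the old multipliers. This raises the question of how many of the individual multipliers could have been kept. A new scenario moves the first-stage decision, and with it the right-hand side of every old recourse problem. In principle, all $N$ multipliers may change.

Information from one sample problem has been reused for the next in interior point methods by Colombo, Gondzio and Grothey [8], and in decomposition methods by Pasupathy and Song [15] and Kothari and Luedtke [13]. Portnoy and Koenker [16] fix most multipliers of a quantile regression in advance by an asymptotic argument. Proximity theorems [9][10] give bounds that do not involve the number of blocks, but they are exponential in the number of linking rows and depend on the size of the matrix entries. Varma and Yoshida [19] study a similar notion of sensitivity for graph problems. We know of no earlier work that determines the order of the change in (1.3).

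In this paper, we study the expected sum of the distances moved by the old multipliers, averaged over sample sizes from $N$ to $2N-1$. Section 2 gives the assumptions, which include complete recourse and bounded $(q,T)$. Section 3 bounds this displacement by the bias of the optimal value of (1.3). Sections 4 and 5 then give the following worst-case orders for one added scenario, when the dimensions and the bounds on the data are fixed.

| distribution | displacement |
|---|---|
| $T,q$ fixed; components of $h$ independent and log-concave | $O(1)$, uniformly in $T$, $c$, $X$ |
| components of $h$ have bounded conditional densities | $\Theta(N^{1/4})$ |
| no density assumed | $\Theta(N)$ |

The lower bounds use a different instance for each $N$.

In the first case we also show that the bias is $O(n_0/N)$ for every $N$, with a constant that does not involve $T$, $c$ or $X$. The general order of the bias is $N^{-1/2}$. The usual route to the order $1/N$ is a second-order growth condition, whose modulus enters the constant (see [17][18]). No growth condition is assumed here.

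Section 6 applies the results to restarts, basis changes and Karmarkar's rank-one updates. Section 7 treats special recourse matrices. Our bounds compare the old and new solutions; they do not bound the time needed to find the new one.

## 2. The Sample Problem and Its Dual

Let $\Pi(q)=\{\pi \mid W^T\pi\le q\}$, and let $|\cdot|$ be the Euclidean norm. We always assume:

**(A1)** $X$ is a nonempty polytope, $(q,T)$ is bounded, and $E|h|<\infty$. Almost surely, $\Pi(q)$ is nonempty, has diameter at most $D$, and projects on the $i$th axis to an interval of length at most $D_i$.

We take $D_i>0$ and put $w=D_1+\dots+D_{m_1}$. Boundedness of $\Pi(q)$ is equivalent to complete recourse. Where stated, we also assume:

**(A2)** Given $q$, $T$ and the other components of $h$, each $h_i$ has a density bounded by 1.

Any other bound on these densities is reduced to 1 by scaling the rows of (1.2).

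We treat optimal and interior solutions together. Fix $\mu\ge0$ and let

$$a(\pi,u)=\pi^Tu+\mu\sum_{i=1}^{n_1}\ln(q-W^T\pi)_i,\qquad \psi(u)=\max_{\pi\in\Pi(q)}a(\pi,u).$$

For $\mu=0$ the sum is omitted, and $\psi(h-Tx)=Q(x,\xi)$. For $\mu>0$ we obtain, up to a constant, the recourse function with a logarithmic barrier [20]. In that case we assume $E|\psi(0)|<\infty$ and use $\psi(h-Tx)$ in place of $Q$ in (1.1) and (1.3). In both cases $\psi$ is convex and its subgradients lie in $\Pi(q)$. A subscript $k$ on $a$ or $\psi$ means that $q=q^k$.

Write $u^k(x)=h^k-T^kx$ and

$$F_N(x)=\sum_{k=1}^N\big[c^Tx+\psi_k(u^k(x))\big],\qquad V_N=\min_X F_N .$$

A *dual solution* is a vector $\pi(N)=(\pi^1,\dots,\pi^N)$, with $\pi^k\in\Pi(q^k)$, such that

$$\sum_{k=1}^N\big[c^Tx+a_k(\pi^k,u^k(x))\big]\ge V_N\quad\text{for all }x\in X. \tag{2.1}$$

One exists by the minimax theorem. For $\mu=0$, the $\pi^k$ are the usual optimal multipliers divided by the scenario probabilities. If $x$ minimizes $F_N$, then equality holds in (2.1) and each $\pi^k$ attains the maximum defining $\psi_k(u^k(x))$.

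Choose dual solutions in any measurable way, and define

$$M(N,\ell)=E\sum_{k=1}^N|\pi^k(N+\ell)-\pi^k(N)|,\qquad \bar M(N,\ell)=\frac1N\sum_{j=N}^{2N-1}M(j,\ell).$$

Let $K(N,\ell)$ be the expected number of nonzero terms in the first sum, and let $\bar K(N,\ell)$ be its corresponding average. Trivially, $M(N,\ell)\le ND$.

Finally, let $x^*$ solve (1.1), and put

$$z^*=z(x^*),\qquad v_N=EV_N/N,\qquad \beta_N=N(z^*-v_N).$$

Thus $\beta_N/N$ is the bias of (1.3). It is known [14] that $v_N\le v_{N+1}\le z^*$.

## 3. Displacement of the Multipliers

Let $\gamma$ be a standard normal vector in $R^{m_1}$, and let $\alpha=E|\gamma_1|=0.7978\ldots$. For $\sigma>0$, define $\psi^\sigma(u)=E_\gamma\psi(u+\sigma\gamma)$. Define $F_N^\sigma$ and $V_N^\sigma$ by using $\psi_k^\sigma$ in place of $\psi_k$.

We use the standard properties of this smoothing (see, e.g., [1]). The function $\psi^\sigma$ is smooth and convex, with gradients in $\Pi(q)$. It satisfies $\psi^\sigma\ge\psi$ and tends to $\psi$ uniformly as $\sigma\to0$. It also satisfies the heat equation

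$$\partial\psi^\sigma/\partial\sigma=\sigma\,\mathrm{tr}\,\nabla^2\psi^\sigma. \tag{3.1}$$

**Lemma 3.1** The eigenvalues of $\nabla^2\psi^\sigma$ are at most $\alpha D/(2\sigma)$. For all $u$ and all $\pi,\hat\pi\in\Pi(q)$,

$$\alpha\sigma|\pi-\hat\pi|\le[\psi^\sigma(u)-a(\pi,u)]+[\psi^\sigma(u)-a(\hat\pi,u)], \tag{3.2}$$

and both brackets are nonnegative.

**Proof** For a unit vector $d$, Gaussian integration by parts gives

$$d^T\nabla^2\psi^\sigma(u)d=\sigma^{-1}E\big[(d^T\nabla\psi(u+\sigma\gamma))(d^T\gamma)\big].$$

The first factor lies in an interval of length at most $D$. Subtracting the midpoint of that interval does not change the expectation, and the eigenvalue bound follows.

Next, use one of $\pi,\hat\pi$ at $u+\sigma\gamma$ and the other at $u-\sigma\gamma$, in the better of the two orders. This gives

$$\psi(u+\sigma\gamma)+\psi(u-\sigma\gamma)\ge a(\pi,u)+a(\hat\pi,u)+\sigma|(\pi-\hat\pi)^T\gamma|.$$

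Taking expectations yields (3.2). The brackets are nonnegative because $\psi^\sigma\ge\psi$. ∎

The next lemma bounds the effect of smoothing on the optimal value. It rests on the structure exploited in [3]: once the first stage is eliminated, a block diagonal matrix receives a correction of low rank. The density bound is used as in the isolation arguments of [2].

**Lemma 3.2** Under (A1) and (A2),

$$E[V_N^\sigma-V_N]\le \tfrac12Nw\sigma^2+\tfrac12\alpha n_0D\sigma .$$

**Proof** By passing to coordinates in the affine hull of $X$, we may suppose that $X$ has an interior and dimension at most $n_0$. Let $R$ be its logarithmic barrier, whose Hessian is positive definite. For $\varepsilon>0$, put

$$U=\min_x\,[F_N^\sigma(x)+\varepsilon R(x)].$$

Regard $U$ as a function of $\sigma$ and $\mathbf h=(h^1,\dots,h^N)$. It is convex in $\mathbf h$, and it is smooth by the implicit function theorem.

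Let $H=\mathrm{diag}\{\nabla^2\psi_k^\sigma(u^k(x))\}$ at the minimizer $x$, and let $\mathbf T$ be the matrix obtained by stacking the $T^k$. Differentiation and (3.1) give

$$\frac{\partial U}{\partial\sigma}=\sigma\,\mathrm{tr}\,H,\qquad \nabla_{h^k}U=\nabla\psi_k^\sigma(u^k(x))\in\Pi(q^k),$$

$$\nabla_{\mathbf h}^2U=H-C,\qquad C=H\mathbf T\,(\mathbf T^TH\mathbf T+\varepsilon\nabla^2R)^{-1}\mathbf T^TH .$$

(If $X$ is a point, omit $R$ and take $C=0$.) Both $C$ and $H-C$ are positive semidefinite, and $C$ has rank at most $n_0$. By Lemma 3.1, $\mathrm{tr}\,C\le\alpha n_0D/(2\sigma)$.

Now fix all the data except $h^k_i$. The derivative $\partial U/\partial h_i^k$ is nondecreasing in $h_i^k$ and stays in an interval of length at most $D_i$. Hence the second derivative is nonnegative and has integral at most $D_i$. By (A2), its expectation is at most $D_i$. Summing over $i$ and $k$ gives $E\,\mathrm{tr}\,\nabla^2_{\mathbf h}U\le Nw$, so

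$$E\,\partial U/\partial\sigma\le Nw\sigma+\tfrac12\alpha n_0D .$$

Integrate from $\sigma'$ to $\sigma$. The difference $U(\sigma)-U(\sigma')$ is nonnegative, and it tends to $V_N^\sigma-V_N$ as $\varepsilon\to0$ and then $\sigma'\to0$. Fatou's lemma completes the proof. ∎

**Theorem 3.3** Under (A1) and (A2), for $1\le\ell\le N$,

$$M(N,\ell)\le n_0D+3.1\,N\sqrt{w\,(v_{N+\ell}-v_N)}, \tag{3.3}$$

$$\bar M(N,\ell)\le n_0D+6.2\sqrt{\ell w\beta_N}. \tag{3.4}$$

**Proof** Let $\tilde x$ be the minimizer of $F^\sigma_{N+\ell}$ of least norm. Apply (3.2) at $u^k(\tilde x)$ to $\pi^k(N)$ and $\pi^k(N+\ell)$, and sum over $k\le N$. The second brackets for $N<k\le N+\ell$ are nonnegative and may be added to the right side. Using (2.1) for both problems, we obtain

$$\alpha\sigma\sum_{k=1}^N|\pi^k(N+\ell)-\pi^k(N)|\le[F_N^\sigma(\tilde x)-V_N]+[V^\sigma_{N+\ell}-V_{N+\ell}].$$

The point $\tilde x$ is a symmetric function of the $N+\ell$ scenarios. Hence $EF_N^\sigma(\tilde x)=\frac N{N+\ell}EV^\sigma_{N+\ell}$, and Lemma 3.2 gives

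$$\begin{aligned}\alpha\sigma M(N,\ell)&\le N(v_{N+\ell}-v_N)+\Big(1+\frac N{N+\ell}\Big)E[V^\sigma_{N+\ell}-V_{N+\ell}]\\&\le N(v_{N+\ell}-v_N)+\tfrac32Nw\sigma^2+\alpha n_0D\sigma .\end{aligned}$$

Divide by $\alpha\sigma$ and take the infimum over $\sigma$. Since $\sqrt6/\alpha<3.1$, this yields (3.3).

Each increment $v_{i+1}-v_i$ with $i\ge N$ occurs at most $\ell$ times in the following sum, so

$$\sum_{j=N}^{2N-1}(v_{j+\ell}-v_j)\le\ell(z^*-v_N)=\ell\beta_N/N. \tag{3.5}$$

Now average (3.3) over $N\le j<2N$. The Cauchy-Schwarz inequality and (3.5) give (3.4). ∎

## 4. Bias of the Sample Problem

It remains to bound $\beta_N$. For $x\in X$, let

$$\varphi_x=c^T(x-x^*)+\psi(h-Tx)-\psi(h-Tx^*),\qquad \Delta(x)=E\varphi_x=z(x)-z^*\ge0 .$$

The hypothesis of the next lemma is a form of the central condition of statistical learning [11]. The device of shrinking $X$ toward the best point is familiar from the analysis of universal portfolios [4].

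**Lemma 4.1** Suppose that $\eta>0$, $\rho\ge0$, and $Ee^{-\eta\varphi_x}\le e^{\rho-\eta\Delta(x)/2}$ for all $x\in X$. Then

$$\beta_N\le\frac2\eta\,(n_0\ln2+N\rho).$$

**Proof** Let $S(x)=F_N(x)-F_N(x^*)$, and let $\hat x$ minimize $S$ on $X$. Then $\beta_N=-ES(\hat x)$. The claim is trivial if $X$ is a point. Otherwise, integrate with respect to Lebesgue measure on its affine hull, and put $J=\int_Xe^{-\eta N\Delta/2}$.

Since $(\hat x+X)/2\subset X$ and $S$ is convex,

$$\int_Xe^{-\eta S}\ge2^{-n_0}\,e^{-\eta S(\hat x)/2}\int_Xe^{-\eta S/2}. \tag{4.1}$$

By independence of the scenarios, the hypothesis, and Jensen's inequality,

$$E\ln\int_Xe^{-\eta S}\le N\rho+\ln J.$$

Jensen's inequality for the probability density $e^{-\eta N\Delta/2}/J$ gives

$$\ln\int_Xe^{-\eta S/2}\ge\ln J-\frac{\eta}{2J}\int_X(S-N\Delta)\,e^{-\eta N\Delta/2},$$

and the last integral has expectation zero. Take logarithms and expectations in (4.1). The terms $\ln J$ cancel, leaving $N\rho\ge-n_0\ln2+\eta\beta_N/2$. ∎

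Let $\Lambda>0$ be a constant such that, almost surely, $|(c-T^T\pi)^T(x-x')|\le\Lambda$ for all $\pi\in\Pi(q)$ and $x,x'\in X$. One exists by (A1).

**Theorem 4.2** (Bounded densities). Under (A1) and (A2), for $1\le\ell\le N$,

$$\bar M(N,\ell)\le n_0D+10\sqrt{\ell w\Lambda}\;(n_0N)^{1/4}.$$

**Proof** We have $|\varphi_x|\le\Lambda$, so Hoeffding's lemma [6] gives $Ee^{-\eta\varphi_x}\le e^{\eta^2\Lambda^2/2-\eta\Delta(x)}$. Lemma 4.1 therefore applies with $\rho=\eta^2\Lambda^2/2$ for every $\eta>0$. The best choice of $\eta$ gives $\beta_N\le2.4\,\Lambda\sqrt{n_0N}$. Substitute this in (3.4). ∎

We now turn to the setting of the dual restart in [3], with a condition on the shape of the distribution:

**(A3)** $T$ and $q$ are fixed. The components of $h$ are independent and have log-concave densities $p_i$, with the rows scaled so that $\sup p_i=1$.

This implies (A2). It covers uniform, exponential and normal components. After a linear transformation of the rows of (1.2), it also covers every nondegenerate multivariate normal $h$.

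Let $P_i$ be the distribution function of $h_i$. The function $p_i\circ P_i^{-1}$ is concave on $(0,1)$, as its derivative is $(\ln p_i)'\circ P_i^{-1}$ (see [5]). It is nonnegative with supremum 1, so $p_i\ge\min(P_i,1-P_i)\ge P_i(1-P_i)$. Therefore, if $h'$ is an independent copy of $h$ and $g\ge0$,

$$E\Big|\int_{h_i}^{h_i'}g(t)\,dt\Big|=\int2P_i(1-P_i)\,g\le2Eg(h_i). \tag{4.2}$$

Changing one component at a time, we deduce for every Lipschitz function $G$ that

$$E|G(h)-G(h')|\le2\sum_iE|\partial_iG(h)|. \tag{4.3}$$

The next lemma shows that a nearly optimal decision has nearly the same random cost as $x^*$, however far from $x^*$ it lies. It takes the place of a growth condition.

**Lemma 4.3** Under (A1) and (A3), $\mathrm{Var}\,\varphi_x\le2w\,\Delta(x)$ for all $x\in X$.

**Proof** Let $\pi(h)$ be a measurable choice of maximizer in $\psi(h-Tx^*)$, and put

$$B(h)=\psi(h-Tx)-a(\pi(h),h-Tx)=\varphi_x-(c-T^T\pi(h))^T(x-x^*).$$

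Then $B\ge0$. Since $h$ has a density, $z$ is differentiable and $\nabla z(x^*)=c-T^TE\pi(h)$. Optimality of $x^*$ gives $EB\le\Delta(x)$.

Fix all components of $h$ except $t=h_i$. Write $\lambda(t)=\psi(h-Tx)$ and $\lambda_*(t)=\psi(h-Tx^*)$. For almost every $t$ we have $\lambda_*'(t)=\pi_i(h)$ and $\varphi_x'(t)=\lambda'(t)-\lambda_*'(t)$. For any real $s$, using $\pi(h)$ in the maximum defining $\lambda(t-s)$ gives

$$\lambda(t-s)\ge\lambda(t)-B(t)-s\lambda_*'(t).$$

Equivalently,

$$B(t)\ge s\varphi_x'(t)-r_s(t),\qquad r_s(t)=\int_0^s[\lambda'(t)-\lambda'(t-\tau)]\,d\tau .$$

The function $\lambda'$ is nondecreasing, with total increase at most $D_i$. Hence $r_s\ge0$ and $\int_{-\infty}^{\infty}r_s(t)\,dt\le D_is^2/2$. For $t_1<t_2$ it follows that

$$\int_{t_1}^{t_2}B\ge s\,[\varphi_x(t_2)-\varphi_x(t_1)]-D_is^2/2 .$$

Maximizing over $s$, we obtain

$$[\varphi_x(t_2)-\varphi_x(t_1)]^2\le2D_i\int_{t_1}^{t_2}B. \tag{4.4}$$

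Let $h^{(i)}$ be $h$ with $h_i$ replaced by $h_i'$. The Efron-Stein inequality [6] states that

$$\mathrm{Var}\,\varphi_x\le\tfrac12\sum_iE[\varphi_x(h)-\varphi_x(h^{(i)})]^2 .$$

By (4.4) and (4.2), the $i$th expectation is at most $4D_i\,EB$. The lemma follows. ∎

**Theorem 4.4** (Log-concave right-hand sides). Under (A1) and (A3), for every $N$ and $1\le\ell\le N$,

$$z^*-v_N\le\frac{11.1\,n_0w}{N},\qquad \bar M(N,\ell)\le n_0D+21\,w\sqrt{\ell n_0}.$$

**Proof** Let $\eta=1/(8w)$, fix $x$, and put $Z=\eta(\Delta(x)-\varphi_x)$. This is a bounded function of $h$ with mean zero, and $|\partial_iZ|\le\eta D_i$. Let $p=\mathrm{prob}[|Z|>1]$. By (4.3),

$$p\le E|Z|\le E|Z(h)-Z(h')|\le2\eta w=1/4 .$$

Let $G=\max(e^{|Z|}-e,\,0)$. It vanishes with probability $1-p$, so

$$E|G(h)-G(h')|\ge2(1-p)EG\ge\tfrac32EG.$$

Almost everywhere, $|\partial_iG|\le\eta D_i(G+e)$ where $|Z|>1$, and $\partial_iG=0$ elsewhere. Thus (4.3) gives $\frac32EG\le\frac14(EG+ep)$, and so $EG\le ep/5\le EZ^2$.

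The inequality $e^Z\le1+Z+Z^2+G$ holds for every real value of $Z$. Together with Lemma 4.3, it gives

$$Ee^Z\le1+2EZ^2\le1+4\eta^2w\,\Delta(x)\le e^{\eta\Delta(x)/2}.$$

This is the hypothesis of Lemma 4.1 with $\rho=0$. Hence $\beta_N\le16(\ln2)\,n_0w<11.1\,n_0w$, and (3.4) completes the proof. ∎

For comparison, the trivial bound on $\bar M(N,\ell)$ is of order $ND$. The bound in Theorem 4.4 contains none of $N$, $T$, $c$, $X$ or $\mu$, and it grows only as the square root of the number of added scenarios.

## 5. Lower Bounds

We show that the exponent in Theorem 4.2 cannot be lowered and that (A2) cannot be dropped. In both examples $\mu=0$, $c=0$, and only $h$ is random.

**Theorem 5.1** For every $N\ge64$ there are instances satisfying (A1), with $n_0\le2$, $m_1\le3$, $D\le3$, $w\le6$ and $\Lambda\le4$, for which the following hold with every choice of dual solutions.

(a) In the first instance, (A2) holds, and $\bar M(N,1)$ and $2\bar K(N,1)$ are both at least $\frac78(N^{1/4}/3-1)$.

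(b) In the second instance, $\bar M(N,1)$ and $2\bar K(N,1)$ are both at least $(N-2)/8$.

**Proof** (a) Let $X=[-1,1]$, $\Pi=[-1,1]^2$, $\varepsilon=(64/N)^{1/4}$, and

$$Q(x,\xi)=|h_1-x|+|h_2-\varepsilon x|.$$

Let $h_1$ be uniform on $[-3,-2]\cup[2,3]$, and let $h_2$ be independent of $h_1$ and uniform on $[-1,1]$.

For $j\ge N$, the derivative of $F_j$ at $x=1$ has mean $j\varepsilon^2$ and variance at most $2j$. By Chebyshev's inequality, it is positive except with probability at most $2/(j\varepsilon^4)\le1/32$. The symmetric statement holds at $x=-1$. So with probability at least $7/8$, both $F_j$ and $F_{j+1}$ have interior minimizers.

At an interior minimizer, the coefficient of $x$ in (2.1) must vanish. Since $\pi^k_1=\mathrm{sign}\,h_1^k$, this means

$$\sum_k\pi_2^k=-\varepsilon^{-1}\sum_k\mathrm{sign}\,h_1^k .$$

The right side changes by $1/\varepsilon\ge N^{1/4}/3$ when scenario $j+1$ is added. The new scenario accounts for at most 1 of this change, and each old scenario for at most 2. This proves (a).

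(b) Let $X=[-1,1]^2$ and $\Pi=\{\pi \mid |\pi_1|+|\pi_2|\le1,\ |\pi_3|\le1\}$. Put $\theta=1/(32N^2)$ and $\varepsilon=\theta/(4N)$. Let $h=(h_1,\theta\zeta,0)$, where $h_1$ is uniform on $[-1,1]$ and $\zeta$ is an independent fair sign. With $Tx=(x_1,\theta x_2,\varepsilon x_2)$,

$$Q(x,\xi)=\max\{|h_1-x_1|,\ \theta|\zeta-x_2|\}+\varepsilon|x_2| .$$

The numbers $h_1^1,\dots,h_1^{2N}$ are pairwise more than $2\theta$ apart, except with probability at most $4N^2\theta=1/8$. Suppose that they are. For odd $j\le2N$, let $\nu$ be the index of the median of $h_1^1,\dots,h_1^j$. Then

$$F_j(x)\ge\sum_{k\le j,\ k\ne\nu}|h_1^k-h_1^\nu|+\theta|\zeta^\nu-x_2|+j\varepsilon|x_2|,$$

with equality at $x=(h_1^\nu,\zeta^\nu)$. Since $j\varepsilon<\theta$, this point minimizes the right side, and hence it minimizes $F_j$. Therefore $\pi_3^k(j)=-\zeta^\nu$ for every $k\le j$.

Two further samples fall on the same side of the median with probability at least $1/2$. The median index then changes, and its sign $\zeta$ changes with conditional probability $1/2$. So for odd $j$ with $N\le j\le2N-2$, with probability at least $1/4-1/8$, all $j$ multipliers move by at least 2 between sizes $j$ and $j+2$. Thus

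$$M(j,1)+M(j+1,1)\ge N/4,\qquad K(j,1)+K(j+1,1)\ge N/8.$$

There are at least $(N-2)/2$ such values of $j$, which proves (b). ∎

In example (a), the gap in the support of $h_1$ violates log-concavity. The same recourse cost arises if $h_1$ is uniform on $[2,3]$ and the first entry of $T$ is a random sign. So Theorem 4.4 fails if either log-concavity or the assumption of a fixed $T$ is simply removed.

## 6. Use in Approximations

When $T$ and $q$ are fixed, the results suggest a change in the dual restart of [3]: keep the old multipliers, and give their average only to the $\ell$ new scenarios. The overall average is unchanged, so the linking constraints of the dual hold with the old first-stage multipliers.

Under (A3), the expected total distance of these scenario multipliers from the new solution, averaged as before, is at most $(n_0+\ell)D+21w\sqrt{\ell n_0}$. If every multiplier is replaced by the average, the distance can be of order $N$. For a sample median, for example, the average is 0 while all but at most one of the optimal multipliers are $\pm1$.

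We next count the multipliers that change at all. The proof uses the familiar fact that at most $n_0$ scenarios are critical in a basic solution (see, e.g., [7]).

**Theorem 6.1** Let $\mu=0$, and choose each $\pi(N)$ to be an extreme point of the set of dual solutions. If distinct vertices of $\Pi(q)$ are almost surely at least $\delta$ apart, then

$$K(N,\ell)\le2n_0+M(N,\ell)/\delta .$$

**Proof** Suppose that $n_0+1$ of the $\pi^k(N)$ are not vertices. For each of them, choose $d^k\ne0$ with $\pi^k\pm d^k\in\Pi(q^k)$. There are numbers $t_k\in[-1,1]$, not all zero, with $\sum t_k(T^k)^Td^k=0$.

Replacing $\pi^k$ by $\pi^k\pm t_kd^k$ changes the left side of (2.1) by the constant $\pm\sum t_k(d^k)^Th^k$. By weak duality this constant is zero. Both perturbations are then dual solutions, which contradicts extremality.

The same argument applies to $\pi(N+\ell)$. So all but $2n_0$ of the old scenarios are at vertices in both solutions, and each of these that moves does so by at least $\delta$. ∎

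If $\Pi(q)$ is nondegenerate, its vertices correspond to the dual feasible bases of $W$. A scenario that stays at its vertex then keeps its recourse basis.

For $\mu>0$, the recourse vector of scenario $k$ is given by $y_i^k=\mu/s_i^k$, where $s^k=q^k-W^T\pi^k$. The method of [3] stores the inverse of $W\,\mathrm{diag}(y^k)^2W^T$. Karmarkar's rule calls for a rank-one update when the square of an entry changes by a factor outside $[1/2,2]$.

**Theorem 6.2** Let $\mu>0$. Consider the expected number of old recourse variables whose squares change by a factor outside $[1/2,2]$ between sample sizes $j$ and $j+\ell$. Its average over $N\le j<2N$ is at most $38\,\ell\beta_N/(N\mu)$. Under (A3), this is $O(\ell n_0w/(N\mu))$.

**Proof** Let $\hat x$ be the minimizer of $F_{j+\ell}$ of least norm, and let hats denote the new solution. Optimality of $\hat\pi^k$ gives $u^k(\hat x)=W\hat y^k$. With $r_i^k=\hat y_i^k/y_i^k=s_i^k/\hat s_i^k$, it follows that

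$$\psi_k(u^k(\hat x))-a_k(\pi^k,u^k(\hat x))=\mu\sum_i(r_i^k-1-\ln r_i^k).$$

By (2.1), the sum of these terms over $k\le j$ is at most $F_j(\hat x)-V_j$. By symmetry, the latter has expectation $j(v_{j+\ell}-v_j)$. The function $r-1-\ln r$ is nonnegative, and it exceeds $0.053$ when $r^2\notin[1/2,2]$. Now apply (3.5). ∎

## 7. Special Cases

For the following structures, with $\mu=0$ and extreme dual solutions, Theorem 6.1 gives explicit counts.

**(1) Simple recourse**

Let $W=(I,-I)$ before the rows are scaled, and assume (A3). Then $\Pi$ is a box with sides $D_i$, which we suppose positive. We may take $\delta=\min D_i$. With $\kappa=\max D_i/\min D_i$,

$$\bar K(N,1)\le2n_0+\kappa\,(n_0\sqrt{m_1}+21\,m_1\sqrt{n_0})$$

for every $N$ and every matrix $T$.

**(2) Network recourse**

Let $W$ be totally unimodular with complete recourse, and let $q$ be integral. Assume that (A3) holds after all rows are scaled by a common factor, which cancels in $D/\delta$ and $w/\delta$. In the original units the vertices of $\Pi$ are integral, with entries at most $m_1\|q\|_\infty$ in absolute value. Hence

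$$\bar K(N,1)=O\big(n_0+\|q\|_\infty(n_0m_1^{1.5}+n_0^{0.5}m_1^2)\big).$$

The matrix $T$ need not have network structure or integer entries.

**(3) Least absolute deviations**

Let $m_1=1$, $c=0$ and $\Pi=[-1,1]$. Then (1.3) is an $L_1$ regression of $h$ on the random row $T$, with coefficients in $X$. Here $D=w=\delta=2$, and under (A1) and (A2),

$$\bar K(N,1)\le3n_0+8\sqrt\Lambda\,(n_0N)^{1/4}.$$

This bounds the average number of residuals that reverse sign when an observation is added. The linear model need not be correct, and no lower bound on the density is required.
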